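# Convergence of the Splitting Conic Solver via Two Inner Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of O'Donoghue, Chu, Parikh, and Boyd for the splitting conic solver (SCS). The proof takes two inner products with the linear system that the method solves in each iteration. The first shows that the residual tends to zero, and the second shows that the iterates do not.

Earlier proofs establish that the iteration is nonexpansive, invoke the convergence theory of operator splitting, and exclude the zero solution by a scaling argument. Ours uses only skew symmetry and the Moreau decomposition. It covers over-relaxation, approximate linear solves, and arbitrary initial points together, and its lower bound on the iterates is sharp.

## 1 Introduction

In this paper we prove from first principles the convergence of SCS, the method for convex cone programs introduced by O'Donoghue, Chu, Parikh, and Boyd [1]. The method applies the alternating direction method of multipliers (ADMM) to the homogeneous self-dual embedding of Ye, Todd, and Mizuno [2].

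The main theoretical result of [1], given in its Sect. 3.4, has three parts. Every iterate satisfies the cone and complementarity conditions of the embedding. The remaining linear equation holds in the limit, even with over-relaxation and summable errors. Finally, the exact, unrelaxed iteration, suitably started, stays away from the trivial solution whenever an optimal pair or a certificate of infeasibility exists. The proof in [1] identifies the method with ADMM on a product space, appeals to general convergence theorems [3, 4], and proves separately that one iteration is a nonexpansive map.

The simplest later argument we know views the method as Douglas–Rachford splitting [5] for a skew-symmetric matrix and a normal cone; see Sopasakis, Menounou, and Patrinos [6] and O'Donoghue [7]. Convergence then comes from the theory of firmly nonexpansive maps. The zero solution is excluded by a lemma on positively homogeneous nonexpansive maps [7, Lemma 5.1], which also improves the lower bound of [1] by a factor of two. Banjac [8] follows this route for a more general embedding. Lu and Tang [9] likewise rely on firm nonexpansivity for a related method.

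Our proof does not compare the iteration at two different points, and it uses no theorem about splitting methods. Several of its ingredients are standard. The variable $z=u-v$ is Minty's parametrization, which Busseti, Moursi, and Boyd [10] applied to this embedding. Our identity (8) is an equality case of the usual Fejér inequality (see, e.g., [11, Eq. (22)]). We absorb summable errors, and pass from a cluster point to a limit, as is customary for quasi-Fejér sequences [12]. Our contribution is to observe that the two facts the theorem needs can be read directly from the linear system.

**Outline.** Sect. 2 recalls the embedding and two elementary facts. Sect. 3 states the algorithm and the theorem, gives the proof, and draws some consequences. Sect. 4 compares the proof with earlier ones. The appendix, which the proof does not use, derives the algorithm from ADMM.

## 2 Conic Optimization

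### 2.1 Homogeneous Self-Dual Embedding

Let $\mathcal K\subseteq\mathbb R^m$ be a nonempty closed convex cone, with dual cone $\mathcal K^*$. The problem is to minimize $c^Tx$ over $x\in\mathbb R^n$ and $s\in\mathcal K$, subject to $Ax+s=b$. Set

$$
u=\begin{bmatrix}x\\ y\\ \tau\end{bmatrix},\qquad
v=\begin{bmatrix}r\\ s\\ \kappa\end{bmatrix},\qquad
Q=\begin{bmatrix}0&A^T&c\\ -A&0&b\\ -c^T&-b^T&0\end{bmatrix},\qquad
\mathcal C=\mathbb R^n\times\mathcal K^*\times\mathbb R_+ .
$$

A *solution* of the embedding is a pair $(u,v)$ with

$$
v=Qu,\qquad u\in\mathcal C,\qquad v\in\mathcal C^*. \tag{1}
$$

A solution with $\tau>0$ gives a primal-dual optimal pair, and one with $\kappa>0$ gives a certificate of primal or dual infeasibility [1, Sect. 2.3]. The pair $(0,0)$ always solves (1) and carries no information.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\Pi_{\mathcal S}$ for Euclidean projection onto $\mathcal S$, and $e=(0,\ldots,0,1)\in\mathbb R^{n+m+1}$. A pair $(u,v)$ is regarded as one stacked column vector. Superscripts $j$ and $k$ count iterations.

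### 2.2 Two Elementary Facts

**Skew symmetry.** Since $Q^T=-Q$, we have $w^TQw=0$ for every $w$. In particular, every solution of (1) has $u^Tv=0$. Also $\|(I+Q)w\|^2=\|w\|^2+\|Qw\|^2$, so $I+Q$ is invertible.

**Moreau decomposition** [13]. For any $z$, the vectors $u=\Pi_{\mathcal C}(z)$ and $v=u-z$ satisfy

$$
u\in\mathcal C,\qquad v\in\mathcal C^*,\qquad u^Tv=0. \tag{2}
$$

Indeed, the optimality condition for the projection says that $v^T(w-u)\ge0$ for all $w\in\mathcal C$. The choices $w=0$ and $w=2u$ give $u^Tv=0$, and the condition then says that $v\in\mathcal C^*$.

## 3 Operator Splitting Method

### 3.1 Algorithm

Fix a relaxation parameter $0<\alpha<2$ and tolerances $\zeta^k\ge0$ with $\sum_k\zeta^k<\infty$. Start from any pair $(u^0,v^0)$. For $k=0,1,\ldots$, choose any $\tilde u^{k+1}$ with

$$
\big\|\tilde u^{k+1}-(I+Q)^{-1}(u^k+v^k)\big\|\le\zeta^k,
$$

and set

$$
\begin{aligned}
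z^{k+1}&=\alpha\tilde u^{k+1}+(1-\alpha)u^k-v^k,\\
u^{k+1}&=\Pi_{\mathcal C}(z^{k+1}),\\
v^{k+1}&=u^{k+1}-z^{k+1}.
\end{aligned} \tag{3}
$$

This is SCS with both of the variations in [1, Sect. 3.3]. The *basic method* has $\alpha=1$ and $\zeta^k=0$. The *standard initial point* is $u^0=v^0=e$.

### 3.2 Convergence

**Theorem.** *The iterates of (3) have the following properties.*

*(a) For all $k\ge1$, we have $u^k\in\mathcal C$, $v^k\in\mathcal C^*$, and $(u^k)^Tv^k=0$.*

*(b) The residual $Qu^k-v^k$ tends to zero.*

*(c) For every nonzero solution $(u^\star,v^\star)$ of (1) and all $k\ge1$,*

$$
\|(u^k,v^k)\|\ \ge\ \frac{\beta}{\|(u^\star,v^\star)\|}-\alpha\sum_{j=0}^{k-1}\zeta^j, \tag{4}
$$

*where $\beta=(u^\star,v^\star)^T(u^0,v^0)+(\alpha-1)(v^\star,u^\star)^T(u^0,v^0)$. For the standard initial point, $\beta=\alpha(\tau^\star+\kappa^\star)$.*

Parts (a) and (b) are as in [1]. For the basic method, the right-hand side of (4) is $(u^\star,v^\star)^T(u^0,v^0)/\|(u^\star,v^\star)\|$, which is twice the bound in [1].

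*Proof.* Part (a) is (2).

Put $z^0=u^0-v^0$, so that $z^k=u^k-v^k$ for all $k$. Write the exact solution of the linear system as $(I+Q)^{-1}(u^k+v^k)=u^k+d^k$. The linear system then reads

$$
Q(u^k+d^k)=v^k-d^k, \tag{5}
$$

and the first line of (3) becomes

$$
z^{k+1}=z^k+\alpha d^k+\alpha\delta^k,\qquad \|\delta^k\|\le\zeta^k, \tag{6}
$$

where $\delta^k$ is the error in $\tilde u^{k+1}$.

**Vanishing residual.** Take the inner product of (5) with $u^k+d^k$. The left-hand side vanishes by skew symmetry, so

$$
(z^k)^Td^k+\|d^k\|^2=(u^k)^Tv^k. \tag{7}
$$

For $k\ge1$ the right-hand side is zero by (a), and therefore

$$
\|z^k+\alpha d^k\|^2=\|z^k\|^2-\alpha(2-\alpha)\|d^k\|^2. \tag{8}
$$

With (6) this gives $\|z^{k+1}\|\le\|z^k\|+\alpha\zeta^k$. The nonnegative sequence $\|z^k\|+\alpha\sum_{j\ge k}\zeta^j$ is thus nonincreasing for $k\ge1$, so $\|z^k\|$ has a finite limit. By (6), $\|z^k+\alpha d^k\|$ has the same limit. Now (8) forces $d^k\to0$, and (5) gives $Qu^k-v^k=-(I+Q)d^k\to0$. This proves (b).

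**Distance from zero.** Take the inner product of (5) with $u^\star$. Since $(u^\star)^TQ=-(v^\star)^T$, we obtain, with $z^\star=u^\star-v^\star$,

$$
(z^\star)^Td^k=(u^\star)^Tv^k+(v^\star)^Tu^k. \tag{9}
$$

For $k\ge1$ the right-hand side is nonnegative, because each term pairs a vector in $\mathcal C$ with one in $\mathcal C^*$. For $k=0$, (9) shows that $(z^\star)^T(z^0+\alpha d^0)=\beta$. Summing (6) therefore gives, for $k\ge1$,

$$
\|z^\star\|\,\|z^k\|\ \ge\ (z^\star)^Tz^k\ \ge\ \beta-\alpha\|z^\star\|\sum_{j=0}^{k-1}\zeta^j .
$$

By orthogonality, $\|z^\star\|=\|(u^\star,v^\star)\|$ and $\|z^k\|=\|(u^k,v^k)\|$. This proves (c). ∎

### 3.3 Consequences

**Normalization.** Suppose that some solution has $\tau^\star>0$ or $\kappa^\star>0$, and let

$$
\theta=(\tau^\star+\kappa^\star)/\|(u^\star,v^\star)\|>0 .
$$

Use the standard initial point and assume $\sum_k\zeta^k<\theta$, which holds in particular for exact solves. By (c) the iterates are bounded away from zero. The unit vectors $(u^k,v^k)/\|(u^k,v^k)\|$ therefore also satisfy (a) and (b). This is the last assertion of [1, Sect. 3.4], where it is obtained for the basic method. The rest of this section is supplementary.

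**Convergence of the iterates.** The sequence $(u^k,v^k)$ always converges to a solution. It is bounded, since $\|z^k\|$ converges, so it has a cluster point $(\bar u,\bar v)$. This point solves (1) by (a) and (b).

Let $\bar z=\bar u-\bar v$. By (6) and (9), the bounded sequence $\bar z^Tz^k+\alpha\|\bar z\|\sum_{j<k}\zeta^j$ is nondecreasing for $k\ge1$, so $\bar z^Tz^k$ converges. Hence $\|z^k-\bar z\|^2$ converges, and its limit is zero because a subsequence tends to zero. Finally, for $k\ge1$,

$$
\|(u^k,v^k)-(\bar u,\bar v)\|^2=\|z^k-\bar z\|^2-2(\bar u^Tv^k+\bar v^Tu^k)\le\|z^k-\bar z\|^2 .
$$

It follows also that $\tilde u^{k+1}=u^k+d^k+\delta^k\to\bar u$.

Under the assumptions made for normalization, the limit is nonzero. Like the result in [1], ours does not assert that the limit has $\tau+\kappa>0$. That conclusion does follow when (1) has no nonzero solution with $\tau=\kappa=0$.

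**Termination.** Take exact solves, the standard initial point, and $\theta>0$ as above. Then $z^0=0$, so (7) gives $\|d^0\|=1$ and $\|z^1\|=\alpha$. Summing (8) yields $\alpha(2-\alpha)\sum_{k\ge1}\|d^k\|^2\le\alpha^2$, while (4) gives $\|(u^k,v^k)\|\ge\alpha\theta$. Hence

$$
\min_{1\le k\le N}\frac{\|Qu^k-v^k\|}{\|(u^k,v^k)\|}\ \le\ \frac{\|I+Q\|}{\theta\sqrt{\alpha(2-\alpha)N}} .
$$

This bounds the number of iterations needed to meet the normalized stopping criterion of [1, Sect. 3.5]. The order $N^{-1/2}$ is the known one for Douglas–Rachford splitting [14].

**Sharpness.** Let $b=0$ and $c=0$, so that $Qe=0$ and $(u^\star,v^\star)=(e,0)$ is a solution with $\theta=1$. Use the standard initial point and the errors $\delta^k=-\zeta^ke$, where $\sum_k\zeta^k\le1$. Then $d^0=e$, and by induction, for $k\ge1$,

$$
u^k=\alpha\Big(1-\sum_{j=0}^{k-1}\zeta^j\Big)e,\qquad v^k=0,\qquad d^k=0 .
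$$

Thus (4) holds with equality for every $\alpha$ and every $k\ge1$. When $\sum_k\zeta^k=1$ the iterates tend to zero, so the condition $\sum_k\zeta^k<\theta$ cannot be replaced by summability alone.

## 4 Comparison with Earlier Proofs

Written out in full, the Douglas–Rachford proof of the theorem has four steps.

1. Identify (3) with the Douglas–Rachford iteration, and its fixed points with the solutions of (1).
2. Show that the two resolvents are firmly nonexpansive, and deduce the same for the Douglas–Rachford map.
3. Prove convergence of relaxed, inexact iterations of a firmly nonexpansive map.
4. Use homogeneity and nonexpansivity to compare the iterates with the multiples $\gamma z^\star$ of a fixed point, and extract a lower bound by varying $\gamma$.

Our proof omits the first two steps. Of the third, it keeps only the convergence of one monotone sequence of real numbers. The fourth is replaced by the sign of (9).

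The reason for the saving can be seen by combining (8) and (9). For exact solves, $k\ge1$, and any $\gamma\ge0$, they give

$$
\|z^k-\gamma z^\star\|^2-\|z^{k+1}-\gamma z^\star\|^2
=\alpha(2-\alpha)\|d^k\|^2+2\alpha\gamma\big((u^\star)^Tv^k+(v^\star)^Tu^k\big).
$$

The Douglas–Rachford proof bounds the left-hand side using an inequality valid for all pairs of points, and must then remove $\gamma$. The theorem needs only the two coefficients on the right, and each comes from a single inner product.

The proof also uses weaker hypotheses. Part (b) requires nothing of the projection except that it split $z^{k+1}$ into a difference of orthogonal vectors. This remains true when $\mathcal C$ is a closed *nonconvex* cone and $u$ is any nearest point to $z$, since $t=1$ then minimizes $\|tu-z\|^2$ over $t\ge0$. So $Qu^k-v^k\to0$ in that setting too, although $v^k$ need no longer lie in $\mathcal C^*$. The iteration can then be discontinuous, so step 2 is not available.

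## 5 Conclusions

We have derived the convergence theorem for SCS from the linear system (5). Pairing that system with its own solution shows that the residual vanishes. Pairing it with a solution of the embedding keeps the iterates away from zero. The same computation allows relaxation and inexact solves, and gives a sharp bound on the total error under which the trivial solution is still avoided.

## Appendix: Equivalence with ADMM

For completeness we verify the reduction of ADMM to the basic method, shortening the argument of [1, Sect. 3.2]. With $\mathcal Q=\{(u,v):Qu=v\}$, the ADMM iteration for (1) is

$$
\begin{aligned}
(\tilde u^{k+1},\tilde v^{k+1})&=\Pi_{\mathcal Q}(u^k+\lambda^k,\ v^k+\mu^k),\\
u^{k+1}&=\Pi_{\mathcal C}(\tilde u^{k+1}-\lambda^k), &\lambda^{k+1}&=\lambda^k-\tilde u^{k+1}+u^{k+1},\\
v^{k+1}&=\Pi_{\mathcal C^*}(\tilde v^{k+1}-\mu^k), &\mu^{k+1}&=\mu^k-\tilde v^{k+1}+v^{k+1}.
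\end{aligned}
$$

If $\lambda^0=v^0$ and $\mu^0=u^0$, then $\lambda^k=v^k$ and $\mu^k=u^k$ for all $k$, and $(u^k,v^k)$ are the iterates of the basic method.

*Proof.* Assume that $\lambda^k=v^k$ and $\mu^k=u^k$. Let $w=u^k+v^k$ and $p=(I+Q)^{-1}w$. Then

$$
(w,w)=(p,Qp)+(Qp,p).
$$

The first term lies in $\mathcal Q$, and the second is orthogonal to $\mathcal Q$ by skew symmetry. Hence $(\tilde u^{k+1},\tilde v^{k+1})=(p,w-p)$.

With $z=p-v^k$, the arguments of the two cone projections are $z$ and $-z$. By (2), $u^{k+1}-z$ satisfies the optimality condition for projecting $-z$ onto $\mathcal C^*$, so $v^{k+1}=u^{k+1}-z$. This is one step of the basic method. The multiplier updates give $\lambda^{k+1}=u^{k+1}-z=v^{k+1}$ and $\mu^{k+1}=v^{k+1}+z=u^{k+1}$, which completes the induction. ∎
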